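# Invisible Change Points for Non-linear (Auto-)regressive Processes: How Many Neurons Does the Score Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many hidden neurons must be fitted for the CUSUM test based on neural network scores to detect every change between two networks with $k$ neurons. Correct specification is not enough. With three or more exogenous regressors and the usual identifiability assumptions, the answer is exactly $2k$. With fewer neurons, almost every change between networks whose graphs cross is invisible for some smooth regressor density. The change point estimator is then inconsistent, and for a change in the middle of the sample the test statistic has exactly its null limit. If lagged observations are combined with four or more exogenous regressors and $k\ge2$, no number of neurons suffices. Finally, invisible changes occur in Gaussian autoregressions of every order.

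## 1 Introduction

A fitted time series model is only useful if the mechanism behind the data has stayed the same, and change point tests are the standard check. Anyone who reads a non-rejection as evidence of stability needs to know which changes the test can miss.

For linear models this is well understood. CUSUM tests based on residuals [Horváth, 1993] miss changes that leave the residuals centered. Tests based on the whole score vector [Hušková et al., 2007] detect every change of the coefficients, because the expected score has only one zero. Kirch and Tadjuidje Kamgaing [2012] carried the residual test over to neural networks, and Kirch and Schwaar [2025] did the same for the score test. The latter obtain power one and a rate-optimal estimator, provided that the expected score of a single regime does not vanish at the pooled least squares fit. They remark that this proviso always holds for a correctly specified network, and they leave the choice of the number of neurons open.

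Other results on score tests rest on similar provisos. Liu et al. [2021] assume a non-zero expected score. Kirch and Reckrühm [2022, Lemma 3.3] deduce it from the assumption that the expected score of each regime has a unique zero. The procedures of Mohr and Neumeyer [2019] and Bastian et al. [2026] use other statistics and do not bear on this point.

We show that the proviso can fail under correct specification, and that its validity is decided by the number of neurons. The theorems of Kirch and Schwaar assume the proviso and are not affected. To our knowledge, no threshold of this kind was known.

It is known that moment conditions derived from a non-linear regression can have spurious solutions [Domínguez and Lobato, 2004], and that input distributions can be designed to spoil the loss landscape of a network [Venturi et al., 2018]. An invisible change requires more: one parameter must solve the score equations of both regimes and also be the unique global minimizer of the pooled loss. We obtain global uniqueness from a transcendence theorem of Ax [1971]. Our autoregressive example uses neuron splitting [Fukumizu and Amari, 2000] and symmetric criticality [Palais, 1979].

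Section 2 introduces the model and defines visible and invisible changes. Section 3 contains the results, Section 4 gives examples and Section 5 concludes. All proofs are in the attachment.

## 2 Modeling with neural networks

### 2.1 Model

Let $\psi(x)=1/(1+e^{-x})$. A *network with $k$ neurons* on $\mathbb R^r$ is a function
$$c_0+\sum_{j=1}^k c_j\psi(\ell_j(y)),\qquad \ell_j(y)=\langle a_j,y\rangle+b_j,$$
with $c_j\ne0$ and $a_j\neq0$ for $j\ge1$, and $\ell_i\ne\pm\ell_j$ for $i\neq j$. We call the $a_j$ its *slopes* and regard $\psi(\ell)$ and $\psi(-\ell)=1-\psi(\ell)$ as the same neuron. By Sussmann [1992] and Fukumizu [1996],
$$1,\ \psi(\ell_j),\ \psi'(\ell_j),\ y_l\psi'(\ell_j)\quad(j\le k,\ l\le r)\quad\text{are linearly independent.}\tag{1}$$
By analyticity, this holds on every open set. Hence a network determines its neurons. It is a *ridge function*, i.e. a function of one linear form, exactly if its slopes are parallel.

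**N.1** The regressor $\mathbb Y_t=(X_{t-1},\dots,X_{t-p},\mathbb V_t)\in\mathbb R^r$, $r=p+d$, consists of $p$ lags and an exogenous vector $\mathbb V_t\in\mathbb R^d$. The entries of $\mathbb V_t$ need not be lags of one scalar series.

We observe regime $z=1$ for $t\le m=\lfloor\lambda n\rfloor$, $0<\lambda<1$, and regime $z=2$ for $m<t\le n$, where
$$X_t^{(z)}=g_z(\mathbb Y_t^{(z)})+\varepsilon_t^{(z)}.$$
The following assumptions hold throughout.

**A.1** The two series $(X_t^{(z)},\mathbb Y_t^{(z)})$ are independent, stationary and geometrically $\alpha$-mixing, with moments of all orders. Each $\mathbb Y_t^{(z)}$ has a Lebesgue density.

**A.2** The errors are i.i.d. and centered with variance $\sigma^2>0$. They are independent of earlier observations and of the exogenous series. Neither the law of the errors nor that of the exogenous series changes.

**A.3** The functions $g_1\ne g_2$ are networks.

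**N.2** Put $\Delta=g_1-g_2$ and $\bar g=\lambda g_1+(1-\lambda)g_2$. Let $K$ be the number of different neurons occurring in $g_1$ or $g_2$. There is *no cancellation* if $\bar g$ has $K$ neurons. This excludes at most $K$ values of $\lambda$, and none if $g_1$ and $g_2$ share no neuron.

### 2.2 Visible and invisible changes

The fitted network is
$$f(y,\theta)=\nu_0+\sum_{i=1}^h\nu_i\psi(\langle a_i,y\rangle+b_i),\qquad\theta\in\Theta=[-B,B]^q,$$
with $h\ge1$ and $q=(r+2)h+1$. The results hold for every sufficiently large $B$, given $g_1,g_2,h,\lambda$. The distributions we construct may depend on $B$. We write $\nabla$ for gradients in $\theta$ and $\partial$ for gradients in the input.

Let $\hat\theta_n$ be a least squares estimator based on all observations. The test statistic of Kirch and Schwaar is
$$T_n=\max_{1\le j<n}\frac{w(j/n)}{\sqrt n}\|S(j;\hat\theta_n)\|_A,\qquad S(j;\theta)=\sum_{t\le j}\nabla f(\mathbb Y_t,\theta)\big(X_t-f(\mathbb Y_t,\theta)\big),$$
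and their estimator $\hat m$ is a maximizing index. Here $\|x\|_A^2=x^TAx$ with $A$ positive definite, and $w(s)=\mathbf 1_{\{\eta<s<1-\eta\}}(s(1-s))^{-\gamma}$. We assume $\eta<\lambda<1-\eta$ and that $w$ is bounded, i.e. $\eta>0$ or $\gamma=0$.

The pooled loss and the expected scores are
$$\mathcal E(\theta)=\lambda\,\mathbb E\big(X_1^{(1)}-f(\mathbb Y_1^{(1)},\theta)\big)^2+(1-\lambda)\,\mathbb E\big(X_1^{(2)}-f(\mathbb Y_1^{(2)},\theta)\big)^2,$$
$$D_z(\theta)=\mathbb E\Big[\nabla f(\mathbb Y_1^{(z)},\theta)\big(g_z(\mathbb Y_1^{(z)})-f(\mathbb Y_1^{(z)},\theta)\big)\Big].$$

Reordering neurons and flipping their signs gives finitely many *versions* of a parameter. A loss has a *regular minimum* at $\tilde\theta$ if its minimizers are exactly the versions of $\tilde\theta$, these are interior points of $\Theta$, and the Hessian there is positive definite. These are the identifiability assumptions of Kirch and Schwaar. Under them we use the version of $\hat\theta_n$ closest to $\tilde\theta$.

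**Definition 2.1.** The change is *visible* if no minimizer $\theta$ of $\mathcal E$ satisfies $D_1(\theta)=D_2(\theta)=0$. It is *invisible* if $\mathcal E$ has a regular minimum at some $\tilde\theta$ and $D_1(\tilde\theta)=D_2(\tilde\theta)=0$.

Under the identifiability assumptions exactly one of the two cases occurs.

**Proposition 2.1.**

a) For a visible change, $T_n\to\infty$ in probability.

b) For an invisible change, $T_n$ converges in distribution, and $\limsup_n P(T_n>c)<1$ for every $c>0$.

## 3 Detection of change points

### 3.1 Exogenous regressors

The negative result applies whenever the two regression functions cross along a curved surface.

**A.4** There is a point $y_*$ with $g_1(y_*)=g_2(y_*)$ at which $\partial g_1$ and $\partial g_2$ are linearly independent. No neighborhood of $y_*$ in $\{g_1=g_2\}$ lies in a hyperplane.

**Theorem 3.1.** Let $p=0$ and assume no cancellation.

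a) If $h\ge K$, the change is visible for every regressor distribution.

b) If $h<K$, $d\ge3$ and A.4 holds, there are i.i.d. regressors with a compactly supported $C^\infty$ density for which the change is invisible, whatever the error distribution.

The next result shows that A.4 is close to necessary. We call the slopes $a_1,\dots,a_K$ of the neurons in N.2 *generic* if they are linearly independent over $\mathbb Q$ and no two of the vectors $a_j$ and $a_i\pm a_j$ $(i<j)$ are parallel. For $d\geq 2$ this excludes a Lebesgue null set.

**Proposition 3.1.** Let $p=0$, $d\ge3$ and assume no cancellation. Consider the conditions

(i) $\ell\Delta\ge0$ on $\mathbb R^d$ for some affine function $\ell\not\equiv0$;

(ii) $1,g_1,g_2$ are linearly dependent.

a) Under (i) or (ii), the change is visible for every $h$ and every regressor distribution.

b) Let the slopes be generic. If (i) and (ii) fail, then A.4 holds. Moreover, (i) holds only if $\Delta$ does not change sign, has one neuron, or has the form $c(\psi(\ell)-\psi(\ell'))$.

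**Corollary 3.1.** Let $p=0$ and $d\ge3$.

a) For generic slopes and no cancellation, the change is visible for every regressor distribution if and only if $h\ge K$, (i) or (ii) holds.

b) Invisible changes between networks with at most $k$ neurons exist if and only if $h<2k$.

The model is correctly specified as soon as $h\ge k$. The test needs twice as many neurons because it is fitted to the mixture $\bar g$.

### 3.2 Test statistic and estimator under an invisible change

For the regressors of Theorem 3.1 b) the loss of power can be computed. Let $\Gamma$ be the limit of the empirical covariance matrix of the summands of $S(n;\hat\theta_n)$. Put $v_z=\mathbb E(X_1^{(z)}-f(\mathbb Y_1^{(z)},\tilde\theta))^2$ and
$$\tau(s)=\frac{v_1\min(s,\lambda)+v_2(s-\lambda)^+}{\lambda v_1+(1-\lambda)v_2}.$$

**Theorem 3.2.** The density in Theorem 3.1 b) can be chosen such that the following holds for $A=\Gamma^{-1}$ or a consistent estimator of it.

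a) With a $q$-dimensional standard Wiener process $W$,
$$T_n\overset{d}{\longrightarrow}\sup_{0<s<1}w(s)\,\|W(\tau(s))-sW(1)\|.$$

b) If $\lambda=1/2$, then $\tau(s)=s$ for every $\sigma^2$. Thus $T_n$ has its null limit, and the asymptotic power equals the level.

c) The estimator $\hat m/n$ does not converge to $\lambda$ in probability.

The density does not depend on $\sigma^2$, so b) holds for arbitrarily large signal-to-noise ratios.

### 3.3 Autoregressive processes

With lagged observations among the regressors, the change also affects the regressor distribution. Doubling the number of neurons then no longer protects the test.

**Theorem 3.3.** Let $p\ge1$ and $d\ge4$. Let $g_1,g_2$ depend on the exogenous coordinates only. Assume that $g_1$ is not a ridge function and that $\partial g_1,\partial g_2$ are linearly independent at some point.

Then for every $h\ge2$, $\lambda\in(0,1)$ and $\delta>0$ there are a bounded $p$-dependent exogenous series and Gaussian errors for which the change is invisible. Within each regime the $X_t$ are i.i.d. with variance below $\delta$, and their means $\mu_1\ne\mu_2$ do not depend on $\delta$.

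So far the exogenous distribution was chosen against the test. A pure autoregression with Gaussian errors leaves no such freedom.

**Theorem 3.4.**

a) If $r=h=1$, no change between networks with at most one neuron is invisible.

b) Let $d=0$, $p\ge1$, $h\ge2$, and let the errors be $N(0,\sigma^2)$. There are networks $g_1\ne g_2$, each with exactly $h$ neurons, such that the change is invisible for all $\lambda$ in an interval $(\lambda_0,1)$. Here $\lambda_0$ may depend on $B$.

## 4 Examples

Let $p=0$, $d=3$, $h=1$ and $g_1(y)=\psi(y_1)$. The change to $2\psi(y_1)$ is always visible, since $K=1$. So is the change to $\psi(y_2)$, since (i) holds with $\ell(y)=y_1-y_2$. Now combine the two and let $g_2(y)=2\psi(y_2)$. The graphs cross along the curved surface $e^{-y_2}=1+2e^{-y_1}$, so A.4 holds. This correctly specified change is invisible for a suitable density, while $h=2$ always detects it.

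The correctly specified models GAR 1–4 simulated by Kirch and Schwaar have one lag and one neuron. If one neuron is fitted, they fall under Theorem 3.4 a), so the phenomenon cannot appear in them.

## 5 Conclusion

The guarantee that makes score tests attractive in linear models does not carry over to correctly specified networks. For exogenous regressors it is restored by fitting twice as many neurons as one regime needs, and for $d\ge3$ this factor cannot be lowered. In the general model with lags and exogenous regressors, no number of neurons restores it.

These are worst-case statements about power. They do not say how often changes are missed in practice, and they do not address the calibration of an overparametrized test under the null hypothesis. The exact threshold remains open for $p=0$ with $d\le2$, and for $p\ge1$ with $d\le3$. We have not treated other activation functions or unbounded weights $w$.

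# Attachment

## 6 Proofs

### 6.1 Proofs of Section 2

**Proof of Proposition 2.1.** The uniform ergodic theorem [Ranga Rao, 1962] applies in each regime to the squared residuals, the scores and their derivatives. In particular, the distance of $\hat\theta_n$ from the compact set of minimizers of $\mathcal E$ tends to zero in probability.

a) Near that set, $\|D_1\|+\|D_2\|$ is bounded away from zero. For fixed $s\in(\lambda,1-\eta)$,
$$n^{-1}S(m;\hat\theta_n)=\lambda D_1(\hat\theta_n)+o_P(1),$$
$$n^{-1}S(\lfloor ns\rfloor;\hat\theta_n)=\lambda D_1(\hat\theta_n)+(s-\lambda)D_2(\hat\theta_n)+o_P(1).$$
Hence $T_n/\sqrt n$ is bounded away from zero with probability tending to one.

b) The scores at $\tilde\theta$ are centered in both regimes. By the invariance principle for mixing sequences [Kuelbs and Philipp, 1980], $n^{-1/2}S(\lfloor ns\rfloor;\tilde\theta)$ converges weakly to a continuous centered Gaussian process $G(s)$.

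Put $M_z=-\nabla D_z(\tilde\theta)$ and $M(s)=\min(s,\lambda)M_1+(s-\lambda)^+M_2$. Then $M(1)=\frac12\nabla^2\mathcal E(\tilde\theta)$ is invertible. Uniformly in $s$,
$$S(\lfloor ns\rfloor;\hat\theta_n)=S(\lfloor ns\rfloor;\tilde\theta)-n\big(M(s)+o_P(1)\big)(\hat\theta_n-\tilde\theta).$$
Since $S(n;\hat\theta_n)=0$ with probability tending to one,
$$n^{-1/2}S(\lfloor ns\rfloor;\hat\theta_n)\Longrightarrow G(s)-M(s)M(1)^{-1}G(1).\tag{2}$$
So $T_n$ converges in distribution. A continuous centered Gaussian process lies in every uniform ball around zero with positive probability, which gives the last claim. ∎

### 6.2 Proofs of Section 3

#### 6.2.1 Preliminary results

**Lemma 6.1.**

a) Let $L_j$ and $L$ depend on $\theta$ only through $f(\cdot,\theta)$, and let $L_j\to L$ in $C^2(\Theta)$. If $L$ has a regular minimum at $\tilde\theta$ and $\nabla L_j(\tilde\theta)=0$, then $L_j$ has a regular minimum at $\tilde\theta$ for large $j$.

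b) Let continuous maps $\Psi_j$ converge to $\Psi$ uniformly near $x_*$. If $\Psi(x_*)=0$ and $\Psi$ has an invertible derivative at $x_*$, then for large $j$ the $\Psi_j$ have zeros $x_j\to x_*$.

**Proof.** a) For large $j$, $L_j$ has a positive definite Hessian on a fixed ball around $\tilde\theta$, and it exceeds $L_j(\tilde\theta)$ outside the versions of this ball.

b) Every sufficiently small closed ball around $x_*$ is mapped into itself by $x\mapsto x-\Psi'(x_*)^{-1}\Psi_j(x)$ for large $j$. Apply Brouwer's theorem. ∎

We use the following case of Ax [1971, Theorem 3].

*Let $\varphi_1,\dots,\varphi_N$ be analytic functions on a connected analytic manifold such that no non-trivial rational linear combination of them is constant. Let $\rho$ be the generic rank of their Jacobian. Then the functions $\varphi_j,e^{\varphi_j}$ generate a field of transcendence degree at least $N+\rho$ over $\mathbb C$.*

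Let $\beta_1,\dots,\beta_N\in\mathbb R^r$ be linearly independent over $\mathbb Q$, let $\Lambda$ be their rational span, and put $\iota(y)=(\langle\beta_j,y\rangle)_{j\le N}$. The *lift* of a neuron with slope $\sum t_j\beta_j\in\Lambda$ and bias $b$ is the function $\psi(\langle t,x\rangle+b)$ of $x\in\mathbb R^N$. If $F$ is a polynomial in $y$ and finitely many such neurons, lifting each neuron gives $\hat F(y,x)$ with $F(y)=\hat F(y,\iota(y))$.

**Lemma 6.2.** Let $\mathcal M\subset\mathbb R^r$ be a connected analytic submanifold of codimension $c<r$ on which no $\langle a,\cdot\rangle$ with $a\in\Lambda\setminus\{0\}$ is constant. Let $y_0\in\mathcal M$. Let $F_1,\dots,F_c$ be networks with slopes in $\Lambda$ that vanish on $\mathcal M$ and whose lifts have linearly independent gradients at $\iota(y_0)$.

If $F$ as above vanishes on $\mathcal M$, then $\hat F(y,x)=0$ for all $(y,x)$ near $(y_0,\iota(y_0))$ with $\hat F_1(x)=\dots=\hat F_c(x)=0$.

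The gradient condition holds in particular if the $\partial F_j(y_0)$ are linearly independent.

**Proof.** Let $n_0$ be a common denominator of the rational coefficients involved, and put $\chi_j=e^{x_j/n_0}$. All lifts are rational in $(y,\chi)$, with denominators that are positive for real $x$.

Apply Ax's theorem to $\varphi_j=\langle\beta_j,y\rangle/n_0$ on $\mathcal M$. Then adjoin $r-c-\rho$ coordinates of $y$, each raising the rank of the Jacobian by one. Each also raises the transcendence degree, since the differential of an algebraically dependent function lies in the span of the previous differentials. So the functions $(y,\chi(\iota(y)))$ on $\mathcal M$ have transcendence degree at least $N+r-c$.

Let $\mathcal V\subset\mathbb C^{r+N}$ be the Zariski closure of their image. It is irreducible, because the analytic functions on $\mathcal M$ form an integral domain, and $\dim\mathcal V\ge N+r-c$. It lies in the common zero set of the numerators of $\hat F_1,\dots,\hat F_c$. Near the image of $y_0$, that zero set is a complex manifold of dimension $N+r-c$. An irreducible variety has the same dimension at all its points, so the two sets coincide there. The numerator of $\hat F$ vanishes on $\mathcal V$, and the claim follows. ∎

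We call the slopes of a network $f$ *free* over some other networks if no non-trivial rational combination of them lies in the rational span of the slopes of those networks. Almost all choices of slopes are free.

**Lemma 6.3.** Let $c<r$. Let $f$ be a network with $h$ neurons whose slopes are free over the networks $G_1,\dots,G_c$, and let $\Lambda$ be the rational span of all their slopes, including those of $f$. Assume that at a point $y_0$

- $f=G_1=\dots=G_c$,
- the gradients $\partial G_j$ are linearly independent,
- the gradients $\partial(G_j-f)$ span a $c$-dimensional space that meets $\Lambda$ only in $0$.

Let $\mathcal M$ be any neighborhood of $y_0$ in $\{f=G_1=\dots=G_c\}$.

a) A polynomial in $y$ and the neurons of $f$ that vanishes on $\mathcal M$ is the zero polynomial.

b) Let $c=1$ and let $G=G_1$ not be a ridge function. A network with at most $h$ neurons that agrees with $G$ on $\mathcal M$ equals $f$ or $G$.

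**Proof.** Shrink $\mathcal M$ to a connected analytic manifold. For the lift, take a rational basis for the slopes of the $G_j$, with coordinates $\zeta$, followed by the slopes of $f$, with coordinates $\xi\in\mathbb R^h$. Then $\hat G_j=\hat G_j(\zeta)$ and $\hat f(\xi)=\nu_0+\sum\nu_i\psi(\xi_i+b_i)$. We work near $\iota(y_0)$.

a) By the third assumption, Lemma 6.2 applies with $F_j=G_j-f$. So the lifted polynomial vanishes whenever $\hat G_j(\zeta)=\hat f(\xi)$ for all $j$. By the second assumption, these equations can be solved for $\zeta$ for every nearby $\xi$. Hence the polynomial vanishes on an open set.

b) Let $f^*$ be such a network, with $h^*\le h$ neurons and outer weights $\nu_i^*$. Extend the basis by some slopes of $f^*$, with coordinates $\omega\in\mathbb R^s$, so that it spans all slopes of $f^*$. By a), $\mathcal M$ lies in no hyperplane. Thus Lemma 6.2 applies to the extended basis and gives
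$$\hat f^*=\hat G\quad\text{on}\quad\hat{\mathcal M}=\{(\zeta,\xi,\omega):\hat f(\xi)=\hat G(\zeta)\}.\tag{3}$$
Both $\hat f$ and $\hat G$ have non-zero gradient, so $\hat{\mathcal M}$ projects onto open sets of $\xi$ and of $\zeta$. Write the vector of arguments of the neurons of $\hat f^*$ as $E_1\zeta+E_2(\xi,\omega)+b^*$ with matrices $E_1,E_2$.

*Case 1: $E_2v=0$ for some $v\ne0$.* Each coordinate of $\omega$ is itself one of the linear forms of $\hat f^*$, so $v$ has only $\xi$-components. The derivative $\sum\nu_iv_i\psi'(\xi_i+b_i)$ of $\hat f$ along $v$ vanishes on no open set. Hence $v$ is transversal to $\hat{\mathcal M}$ at some point. Since $\hat f^*-\hat G$ is constant along $v$, (3) shows that it vanishes on an open set. Therefore $f^*=G$.

*Case 2: $E_2$ is injective.* Then $h+s\le h^*\le h$. So $s=0$, $h^*=h$, and $E_2$ is invertible.

Fix $\zeta$, put $\kappa=\hat G(\zeta)$, and let $\dot\zeta\perp\partial\hat G(\zeta)$. The vector $(\dot\zeta,0)$ is tangent to $\hat{\mathcal M}$. Differentiating (3) along it gives
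$$\sum_{i=1}^h\nu_i^*(E_1\dot\zeta)_i\,u_i(1-u_i)=0\qquad\text{whenever }\hat f(\xi)=\kappa,\tag{4}$$
where $u_i$ are the values of the neurons of $\hat f^*$.

The map $\xi\mapsto u$ is a local diffeomorphism. By (3) it sends $\{\hat f=\kappa\}$ onto a relatively open part of the hyperplane $\nu_0^*+\sum\nu_i^*u_i=\kappa$. So the polynomial in (4) vanishes on this whole hyperplane. For $\zeta$ in a non-empty open set, none of the numbers $(\kappa-\nu_0^*)/\nu_i^*$ equals $0$ or $1$. For such $\zeta$, evaluating at the points where the hyperplane meets the coordinate axes gives $E_1\dot\zeta=0$.

If $E_1$ had a non-zero row, $\partial\hat G$ would therefore be parallel to it on an open set, and by analyticity everywhere. Then $G$ would be a ridge function. So $E_1=0$, and (3) gives $\hat f^*=\hat f$ on an open set of $\xi$. Therefore $f^*=f$. ∎

Since $\psi'=\psi(1-\psi)$, part a) applies to all polynomials in the $\theta$-derivatives of $f$. Together with (1), it shows that the entries of $\nabla f$ are linearly independent on $\mathcal M$.

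#### 6.2.2 Main results

For $p=0$ both regimes have the same regressor distribution. With expectations taken under it,
$$\mathcal E(\theta)=\text{const}+\mathbb E\big(\bar g-f(\cdot,\theta)\big)^2,\qquad D_1(\theta)-D_2(\theta)=\mathbb E[\Delta\,\nabla f(\cdot,\theta)].\tag{5}$$

**Proof of Theorem 3.1.** a) Every minimizer satisfies $f(\cdot,\theta)=\bar g$ almost surely, hence everywhere by analyticity. By (1), all $K$ neurons occur in $f(\cdot,\theta)$. So $\Delta$ is a linear combination of the derivatives of $f$ with respect to $\nu_0,\dots,\nu_h$. If $D_1(\theta)=D_2(\theta)$, then (5) gives $\mathbb E\Delta^2=0$, contradicting $g_1\ne g_2$.

b) We first choose the pooled fit $f$. We then construct regressors for which its approximation errors behave like noise.

*Step 1: the fitted network.* Since $d\ge3$, there is a network $f_0$ with $h$ neurons and slopes free over $g_1,g_2$ such that $\partial f_0,\partial g_1,\partial g_2$ are linearly independent at $y_*$. For example, take the first slope outside the span of $\partial g_1(y_*),\partial g_2(y_*)$ and the remaining outer weights small. The independence persists on a connected neighborhood $\Sigma$ of $y_*$ in the hypersurface $\{\Delta=0\}$.

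Let $\Lambda$ be the rational span of the slopes of $f_0,g_1,g_2$. It is countable. By A.4, no $\langle a,\cdot\rangle$ with $a\ne0$ is constant on $\Sigma$, so each such $a$ is normal to $\Sigma$ only on a null set. Choose $y_0\in\Sigma$ at which no non-zero element of $\Lambda$ is normal.

Consider the planes
$$\operatorname{span}\{\partial\Delta(y_0),\ \partial\bar g(y_0)-s\,\partial f_0(y_0)\},\qquad s\in\mathbb R.$$
Any two of them meet only in the line spanned by $\partial\Delta(y_0)$. So each non-zero element of $\Lambda$ lies in at most one of them. Choose $s\ne0$ whose plane contains none, and put
$$f=f(\cdot,\tilde\theta)=g_1(y_0)+s\,(f_0-f_0(y_0)).$$
Lemma 6.3 now applies at $y_0$, both to $(G_1,G_2)=(g_1,g_2)$ and to $G=\bar g$. Here $\bar g$ is not a ridge function, because it contains all neurons of $g_1$ and $g_2$, whose gradients are independent. Below, derivatives in $\theta$ are taken at $\tilde\theta$.

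*Step 2: the regressor distribution.* The functions $\Delta$ and $\bar g-f$ vanish at $y_0$ and have independent gradients there. So there is an analytic chart $y=\Phi(u,x)$, with $u\in\mathbb R^2$ and $x\in\mathbb R^{d-2}$ near zero, such that
$$\Phi(0,0)=y_0,\qquad\Delta(y)=u_1,\qquad(\bar g-f)(y)=u_2.$$

Let $e=(e_1,e_2,\dots)^T$, with $e_1=1$, be a basis of the space spanned by $1$ and the entries of $\nabla f$, $\nabla^2f$ and $\nabla f\nabla f^T$. Let $\varphi$ be a smooth probability density on $\mathbb R^{d-2}$ with small compact support and $\varphi(0)>0$. Put
$$Q(u)=\int(ee^T)(\Phi(u,x))\,\varphi(x)\,dx.$$
The set $\{u=0\}$ is a neighborhood of $y_0$ in $\{f=g_1=g_2\}$. So $Q(0)$ is invertible by Lemma 6.3 a). Let $\bar e$ be its first column and define
$$\pi(x\mid u)=\varphi(x)\;e(\Phi(u,x))^TQ(u)^{-1}\bar e.$$
The factor after $\varphi(x)$ equals $1$ for $u=0$, so it is positive on the support of $\varphi$ for small $u$. Moreover,
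$$\int e(\Phi(u,x))\,\pi(x\mid u)\,dx=\bar e.\tag{6}$$
The first entry of (6) shows that $\pi(\cdot\mid u)$ is a probability density.

Let $U_1,U_2$ be independent, with a smooth even density that is positive at zero and has small compact support. For $0\le\epsilon\le1$ put $U=(U_1,\epsilon U_2)$, draw $\Xi$ from $\pi(\cdot\mid U)$, and set $\mathbb Y_\epsilon=\Phi(U,\Xi)$. For $\epsilon>0$ this vector has a compactly supported $C^\infty$ density.

The approximation errors $R_z=(g_z-f)(\mathbb Y_\epsilon)$ are
$$R_1=\epsilon U_2+(1-\lambda)U_1,\qquad R_2=\epsilon U_2-\lambda U_1.\tag{7}$$
They are centered functions of $U$, while $\mathbb E[e(\mathbb Y_\epsilon)\mid U]=\bar e$ by (6). With $J=\mathbb E[\nabla f\nabla f^T]$ we obtain
$$\mathbb E[R_z\nabla f]=0,\qquad\mathbb E[R_z\nabla^2f]=0,\qquad\mathbb E[R_z^2\,\nabla f\nabla f^T]=\mathbb E[R_z^2]\,J.\tag{8}$$
In particular, $D_1(\tilde\theta)=D_2(\tilde\theta)=0$. The matrix $J$ does not depend on $\epsilon$ by (6), and it is positive definite by (1).

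*Step 3: global optimality.* Let $L_\epsilon(\theta)=\mathbb E(\bar g(\mathbb Y_\epsilon)-f(\mathbb Y_\epsilon,\theta))^2$. For $\epsilon=0$ the regressor lies in $\{f=\bar g\}$, and its support contains a neighborhood of $y_0$ in that set. So $L_0(\tilde\theta)=0$ and $\nabla^2L_0(\tilde\theta)=2J$.

By Lemma 6.3 b), $L_0(\theta)=0$ forces $f(\cdot,\theta)$ to equal $f$ or $\bar g$. The latter is impossible, because $\bar g$ has $K>h$ neurons. Hence $L_0$ has a regular minimum at $\tilde\theta$.

As $\epsilon\to0$, $L_\epsilon\to L_0$ in $C^2(\Theta)$, and $\nabla L_\epsilon(\tilde\theta)=0$ by (8). By Lemma 6.1 a) and (5), the change is invisible for i.i.d. copies of $\mathbb Y_\epsilon$ with small $\epsilon>0$. ∎

**Proof of Proposition 3.1.** a) By Theorem 3.1 a) we may assume $K\ge1$. Then $\bar g$ is not constant, so it is correlated with one of its own neurons. Hence some network with one neuron approximates $\bar g$ with mean squared error below $\operatorname{Var}\bar g$. Every minimizer $f=f(\cdot,\theta)$ therefore satisfies $\operatorname{Cov}(\bar g,f)>0$. In particular, some $\nu_i$ with $i\geq1$ is non-zero.

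Suppose that $\mathbb E[\Delta\nabla f]=0$. The span of the entries of $\nabla f$ contains $1$, $f$ and $\ell\,\psi'(\langle a_i,\cdot\rangle+b_i)$ for every affine $\ell$. Under (i), the last function has a positive inner product with $\Delta$, a contradiction. Under (ii), we have $\Delta=c_0+c_1\bar g$. Then $\mathbb E\Delta=\mathbb E[\Delta f]=0$ gives $c_1=c_0=0$, again a contradiction. By (5) the change is visible.

b) Let $\psi(\ell_1),\dots,\psi(\ell_K)$ be the neurons of N.2, and write $\Delta=c_0+\sum c_j\psi(\ell_j)$, where some $c_j$ may vanish.

First suppose that $\Delta$ vanishes on a hyperplane. Apply (1) on that hyperplane. Each neuron of $\Delta$ must be constant there or coincide there with another one. So for each $j\ge 1$ with $c_j\neq0$, either $a_j$ or some $a_j\pm a_i$ is normal to the hyperplane. By genericity only one such vector, up to sign, is normal. Thus $\Delta$ has one neuron, or it has two and equals $c(\psi(\ell_i)-\psi(\pm\ell_j))$. In both cases (i) holds. If (i) holds and $\Delta$ changes sign, then $\Delta$ vanishes on the hyperplane $\{\ell=0\}$. This proves the last claim.

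Now let (i) and (ii) fail. Then $\Delta$ takes both signs. By the intermediate value theorem, its zero set has positive $(d-1)$-dimensional measure. This set is covered by the countably many components of the analytic hypersurfaces $\{F=0,\ \partial F\ne0\}$, where $F$ runs through the partial derivatives of $\Delta$ of all orders, including zero. On one component $\Sigma$, the function $\Delta$ vanishes on a set of positive measure, hence identically. By the previous paragraph, $\Sigma$ lies in no hyperplane. In particular, $\Delta$ has at least two neurons, say $c_1c_2\ne0$.

Apply Lemma 6.2 with $\beta_j=a_j$ and $F_1=\Delta$, whose lift has non-zero gradient. It shows that a polynomial in $u_j=\psi(\ell_j)$ that vanishes on $\Sigma$ vanishes on the whole hyperplane $\Pi=\{u:c_0+\sum c_ju_j=0\}$.

Choose $v\perp a_1$ with $\langle v,a_2\rangle\ne0$. Then
$$\langle v,\partial\Delta\rangle=\sum_j c_j\langle v,a_j\rangle u_j(1-u_j)$$
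is a non-zero polynomial not involving $u_1$, so it does not vanish on $\Pi$. Hence $\partial\Delta\ne0$ almost everywhere on $\Sigma$.

If $g_1$ were equal to a constant $\kappa$ on $\Sigma$, the affine function $g_1-\kappa$ of $u$ would vanish on $\Pi$. It would be a multiple of $\Delta$, giving (ii). So at almost every point of $\Sigma$, $\partial\Delta$ is a non-zero normal vector and $\partial g_1$ is not normal. Any such point satisfies A.4. ∎

**Proof of Corollary 3.1.** Part a) combines Theorem 3.1 and Proposition 3.1.

For b), let $h\ge2k$, so that $h\ge K$. Without cancellation, the change is visible. With cancellation, $\bar g$ has fewer than $h$ neurons, so $\mathcal E$ has infinitely many minimizers. In neither case is the change invisible.

Now let $h<2k$. Take $2k$ neurons with generic slopes and outer weights of distinct moduli, and assign $k$ of them to each regime. Choose the intercepts so that $\Delta$ changes sign. There is no cancellation, (ii) fails by (1), and (i) fails by Proposition 3.1 b). So A.4 holds and Theorem 3.1 b) applies. ∎

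**Proof of Theorem 3.2.** Use the regressors constructed above. By (8), $M_1=M_2=J$. The scores at $\tilde\theta$ in regime $z$ are i.i.d. and centered with covariance $v_zJ$, where $v_z=\sigma^2+\mathbb ER_z^2$. Thus $\Gamma=(\lambda v_1+(1-\lambda)v_2)J$, and the limit in (2) is $\Gamma^{1/2}(W(\tau(s))-sW(1))$. This proves a). For $\lambda=1/2$, (7) gives $v_1=v_2$, which proves b).

The support of the limit process contains every continuous path that vanishes at $0$ and $1$. Choose one that vanishes on a small interval $[\lambda-\delta,\lambda+\delta]$ but not on all of $(\eta,1-\eta)$. For paths in a small uniform neighborhood of it and large $n$, the weighted maximum is attained outside that interval. The portmanteau theorem gives $\liminf_n P(|\hat m/n-\lambda|>\delta)>0$, which proves c). ∎

**Proof of Theorem 3.3.** Write $y=(x,v)\in\mathbb R^p\times\mathbb R^d$. Choose $v_0$ at which $\partial g_1,\partial g_2$ are independent and $\mu_1=g_1(v_0)$ differs from $\mu_2=g_2(v_0)$. Put $y^{(z)}=(\mu_z,\dots,\mu_z,v_0)$.

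*Step 1: the fitted network.* Choose slopes $a_i=(a_i',a_i'')\in(0,\infty)^p\times\mathbb R^d$, free over $g_1,g_2$, such that $\partial_v g_1(v_0),\partial_v g_2(v_0),a_1'',a_2''$ are independent. Choose biases with $\ell_1(y^{(1)})=\ell_2(y^{(2)})=0$. Since $\psi'>0$ has its strict maximum at zero, the matrix $(\psi'(\ell_i(y^{(z)})))_{i,z\le2}$ is invertible.

The numbers $\delta_i=\psi(\ell_i(y^{(1)}))-\psi(\ell_i(y^{(2)}))$ all have the sign of $\mu_1-\mu_2$. So the equation
$$\sum_i\nu_i\delta_i=\mu_1-\mu_2\tag{9}$$
has a solution with $\nu_1,\nu_2>0$ and all other entries zero. Take a nearby solution with all entries positive, and choose $\nu_0$ such that $f(y^{(z)})=\mu_z$ for both $z$. Then $\partial f/\partial x_1>0$, and
$$\partial_v g_1(v_0),\ \partial_v g_2(v_0),\ \partial_vf(y^{(1)}),\ \partial_vf(y^{(2)})\quad\text{are linearly independent.}\tag{10}$$

Now move $(\nu_1,\nu_2)$ slightly along the line (9), adjusting $\nu_0$. The vector $\partial(g_z-f)(y^{(z)})$ moves injectively in a translate of $\operatorname{span}(a_1,a_2)$ that does not contain the origin. So it is parallel to a non-zero rational combination of the slopes of $f,g_1,g_2$ for only countably many choices. Avoiding these, we obtain $f=f(\cdot,\tilde\theta)$ to which Lemma 6.3 applies with $G=g_z$ at $y^{(z)}$, for both $z$.

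*Step 2: the exogenous series.* Let $C$ be a $(d-4)\times d$ matrix whose rows complete (10) to a basis. Let $(Z_t^{(1)},Z_t^{(2)},U_t)$ be i.i.d. and uniform on a small cube centered at $(\mu_1,\mu_2,Cv_0)$. Put $\mathbf Z_t^{(z)}=(Z_{t-1}^{(z)},\dots,Z_{t-p}^{(z)})$.

For $\vartheta=(\vartheta_1,\vartheta_2)$ near $\tilde\vartheta=(\tilde\theta,\tilde\theta)$, define $\mathbb V_t$ near $v_0$ by
$$g_z(\mathbb V_t)=Z_t^{(z)}=f\big((\mathbf Z_t^{(z)},\mathbb V_t),\vartheta_z\big)\quad(z=1,2),\qquad C\mathbb V_t=U_t.\tag{11}$$
By (10) and the implicit function theorem, these $d$ equations have a unique local solution, which is smooth in all arguments. The series $\mathbb V_t$ is stationary, bounded and $p$-dependent. It has a density: since $\partial f/\partial x_1>0$, the map from $(Z_t^{(1)},Z_t^{(2)},Z_{t-1}^{(1)},Z_{t-1}^{(2)},U_t)$ to $\mathbb V_t$ is a local diffeomorphism.

With $N(0,\sigma^2)$ errors we get $X_t^{(z)}=Z_t^{(z)}+\varepsilon_t^{(z)}$. Use an independent copy of the construction for each regime. Then A.1 and A.2 hold for $\sigma>0$. The $X_t^{(z)}$ are i.i.d. with mean $\mu_z$, and their variance is below $\delta$ if the cube and $\sigma$ are small.

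*Step 3: the noiseless limit.* Let $\sigma=0$ and $\vartheta=\tilde\vartheta$. Then $\mathbb Y_t^{(z)}=(\mathbf Z_t^{(z)},\mathbb V_t)$ lies in $\{f=g_z\}$. Its support contains a neighborhood of $y^{(z)}$ in that set. Indeed, given such a point $(x,v)$, the equation in (11) for the other regime can be solved for the first lag of that regime.

By Lemma 6.3 a), $J_z=\mathbb E[(\nabla f\nabla f^T)(\mathbb Y_t^{(z)})]$ is positive definite. By Lemma 6.3 b), a network with at most $h$ neurons and zero loss in regime 1 equals $f$ or $g_1$. The latter has positive loss in regime 2, because $g_1(v_0)\neq g_2(v_0)$. So the noiseless pooled loss has a regular minimum at $\tilde\theta$.

*Step 4: adding noise.* The map $\Psi_\sigma(\vartheta)=(D_1(\tilde\theta),D_2(\tilde\theta))$ is jointly continuous in $(\sigma,\vartheta)$. For $\sigma=0$, (11) gives $g_z(\mathbb Y_t^{(z)})=f(\mathbb Y_t^{(z)},\vartheta_z)$. Therefore
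$$\Psi_0(\vartheta)=\big(J_1(\vartheta_1-\tilde\theta),\ J_2(\vartheta_2-\tilde\theta)\big)+o(\|\vartheta-\tilde\vartheta\|).$$
By Lemma 6.1 b), $\Psi_\sigma$ has zeros $\vartheta(\sigma)\to\tilde\vartheta$ as $\sigma\to0$. The corresponding pooled losses have zero gradient at $\tilde\theta$ and converge in $C^2(\Theta)$ to the noiseless one. Lemma 6.1 a) completes the proof. ∎

**Proof of Theorem 3.4.** a) Suppose the change is invisible. At a regular minimum $\nu_1a_1\ne0$, since otherwise there are infinitely many minimizers. With $\ell(y)=a_1y+b_1$, the entries of $\nabla f$ span
$$\psi'(\ell)\cdot\operatorname{span}\{1,\ y,\ e^{\ell},\ e^{-\ell}\}.$$

Choose $z$ with $R=g_z-f\not\equiv0$. We claim that $R$ has at most three zeros. This is clear if $g_z$ or $R$ is constant. Otherwise let $\psi(\ell^*)$ be the neuron of $g_z$. Since $\psi'(x)=1/(4\cosh^2(x/2))$, any zeros of $R'$ solve
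$$\cosh(\ell^*/2)-c\cosh(\ell/2)=0$$
for a fixed $c>0$. Ordered by exponent, the coefficients of this exponential sum change sign at most twice. By Descartes' rule for exponential sums it has at most two zeros, and Rolle's theorem gives the claim.

Let $R$ change sign at $j\le3$ points. Some non-zero combination $P$ of the first $j+1$ of the functions $1,y,e^\ell,e^{-\ell}$ vanishes at these points. By Rolle's theorem, $P$ has at most $j$ zeros counted with multiplicity. So $P$ changes sign exactly where $R$ does, and $\mathbb E[(RP\psi'(\ell))(\mathbb Y_1^{(z)})]\ne0$. This contradicts $D_z(\tilde\theta)=0$.

b) *Stationary laws.* Consider continuous autoregression functions with a common bound. The $p$-step transition density of $\mathbb Y_t$ is bounded below by a fixed positive function. By Doeblin's condition there is a unique stationary law, and the chain is geometrically mixing. These laws have positive densities and uniformly Gaussian tails. By tightness and uniqueness, they depend weakly continuously on the network parameters. For an odd autoregression function, the stationary law is invariant under $y\mapsto-y$.

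*The two networks.* Let $\phi=\psi-\frac12$, which is odd. Fix different neurons with linear arguments $\ell_i=\langle a_i,y\rangle$, $i<h$. Let $P_0$ be the stationary law for $\sum_{i<h}\phi(\ell_i)$. Let $t_0$ be the vector of the functions $\phi(\ell_i)$ and $y_l\phi'(\ell_i)$, for $i<h$ and $l\le p$.

Let $\varrho$ be the residual of $\phi''(\ell_1)$ after projection in $L^2(P_0)$ onto the span of $t_0$. It is odd. It is not zero, because along a generic complex line $\phi''(\ell_1)$ has poles of order three, while the entries of $t_0$ have poles of order at most two.

There is a linear form $\ell_h=\langle a_h,y\rangle$ with
$$\int\varrho\,\phi(\ell_h)\,dP_0\ne0.\tag{12}$$
Otherwise we could differentiate with respect to $a_h$ at zero. All odd Taylor coefficients of $\phi$ are non-zero, so all odd moments of $\varrho\,dP_0$ would vanish. The even moments vanish by symmetry, and the Gaussian tails would force $\varrho=0$. By (12), $\psi(\ell_h)$ is a new neuron.

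Define
$$g^b=\tfrac12\big[\phi(\ell_1+b)+\phi(\ell_1-b)\big]+\sum_{1<i<h}\phi(\ell_i),\qquad G_\omega=\sum_{i<h}c_i\,\phi(\langle a_i^*,y\rangle)+c_h\,\phi(\ell_h),$$
where $\omega=((c_i,a_i^*)_{i<h},c_h)$. Put $\omega_0=((1,a_i)_{i<h},0)$, and let $P_\omega$ be the stationary law for $G_\omega$. We will take $g_1=g^b$ and $g_2=G_\omega$.

*The score equations.* For $b>0$ the network $g^b$ has $h$ neurons. Let $\theta_b$ be its parameter. The span of the entries of $\nabla f(\cdot,\theta_b)$ splits into even and odd functions. The odd part is spanned by the entries of $t_0$ with $i>1$, together with
$$\frac{\phi(\ell_1+b)+\phi(\ell_1-b)}2,\qquad y_l\,\frac{\phi'(\ell_1+b)+\phi'(\ell_1-b)}2,\qquad\frac{\phi'(\ell_1+b)-\phi'(\ell_1-b)}{2b}.$$
Collect these functions in a vector $s_b$. It has the same dimension as $\omega$ and tends to $s_0=(t_0,\phi''(\ell_1))$ as $b\to0$.

Since $G_\omega-g^b$ is odd and $P_\omega$ is symmetric, the even score equations hold automatically. With $\omega=\omega_0+b^2x$, the condition $D_2(\theta_b)=0$ is thus equivalent to
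$$\Psi_b(x):=b^{-2}\int(G_\omega-g^b)\,s_b\,dP_\omega=0.$$
By Taylor's formula and the properties of the stationary laws, $\Psi_b$ is continuous and converges locally uniformly to
$$\Psi(x)=\int\Big(\big\langle x,(t_0,\phi(\ell_h))\big\rangle-\tfrac12\phi''(\ell_1)\Big)s_0\,dP_0.$$

Replacing the last entry of $s_0$ by $\varrho$ is an invertible row operation. It makes the linear part of $\Psi$ block triangular, with diagonal blocks $\int t_0t_0^T\,dP_0$ and $\int\varrho\,\phi(\ell_h)\,dP_0$. These are invertible by (1) and (12). The last coordinate of the zero of $\Psi$ is
$$\frac{\int\varrho^2\,dP_0}{2\int\varrho\,\phi(\ell_h)\,dP_0}\ne0.$$
By Lemma 6.1 b), for small $b>0$ there is $\omega$ near $\omega_0$ with $c_h\ne0$ and $D_2(\theta_b)=0$.

*Invisibility.* Fix such $b$ and $\omega$. Both $g_1=g^b$ and $g_2=G_\omega$ have exactly $h$ neurons. They differ, since only $g_1$ has non-zero biases. Trivially $D_1(\theta_b)=0$, so $\nabla\mathcal E(\theta_b)=0$ for every $\lambda$. As $\lambda\to1$, $\mathcal E$ converges in $C^2(\Theta)$ to the loss of the first regime, which has a regular minimum at $\theta_b$ by (1). Lemma 6.1 a) completes the proof. ∎
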